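# Monotone and Strategy-Proof Fair Division: Tight Envy Bounds for Any Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fair a randomized mechanism can be when it is strategy-proof in expectation and agents have monotone utilities over $m$ indivisible items. With additive utilities, envy can be bounded ex post by a number of items that does not depend on $m$. With monotone utilities and any fixed number $n\ge 2$ of agents, we prove that no such mechanism that allocates all items improves on uniformly random assignment by more than a constant factor in the worst case. For every sufficiently small failure probability $\delta\ge 0$, the best guarantee is envy-freeness up to $\Theta(\min\{m,\sqrt{m\ln(1/\delta)}\})$ items. For submodular utilities with marginals in $(0,1]$, the best guarantee on expected envy is $\Theta(\sqrt m)$, even if $o(\sqrt m)$ items may be discarded and agents may gain $o(\sqrt m)$ by lying. The lower bounds hold offline and are attained online. We also prove that no randomized mechanism divides a whole cake among agents with monotone utilities in a way that is strategy-proof and envy-free ex post.

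## 1 Introduction

A fair allocation is computed from what agents report, so we would like sincere reporting to be in their interest. For deterministic mechanisms, this requirement conflicts with fairness. Randomization offers a way out. When utilities are additive, an agent's expected utility depends only on her probability of receiving each item. A mechanism can fix these probabilities in advance, and use the reports only to correlate the items so that every realized allocation is nearly fair. This idea works both for cakes [11, 19] and for indivisible items [10].

Many utilities are not additive. A charity needs less rice once it has pasta, and a student may want a laboratory course only together with its lecture. The correlations between items then affect incentives too. Aleksandrov and Walsh [1] studied such monotone utilities when items arrive online. After proving a series of impossibility results, they observed that strategy-proofness and envy-freeness ex ante are still achieved by the *uniform mechanism*, which gives each item to a random agent. This mechanism ignores the reports, and it can leave envy of order $\sqrt m$ ex post. Can a strategy-proof mechanism do better by reading the reports, or by knowing the future?

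In this paper, we show that it cannot, up to factors that depend only on the number of agents. We begin with general monotone utilities and mechanisms that allocate all items. For every small failure probability, we determine how many items must be removed to eliminate envy. In particular, a guarantee that always holds requires removing a constant fraction of the items, whereas one item suffices without incentives [15]. We then prove a tight $\Omega(\sqrt m)$ bound on expected envy for submodular utilities with marginals in $(0,1]$. This bound survives small relaxations of strategy-proofness and of the requirement to allocate everything. Finally, we extend our argument to subadditive utilities and to divisible resources. None of the results assumes Pareto efficiency, non-bossiness, symmetry or any limit on computation.

## 2 Related Work

Our starting point is Theorem 8 in [1], which states that online mechanisms cannot be both strategy-proof and envy-free up to one item (EF1). It concerns neither offline mechanisms nor larger amounts of envy. Offline, deterministic strategy-proof mechanisms that allocate all items cannot be EF1 for two additive agents [2]. Related results for more agents assume non-bossiness and neutrality [6]. Tao and Yang [21] bound how manipulable deterministic, approximately EF1 mechanisms must be, including for non-additive utilities. Positive results are known for submodular utilities with 0/1 marginals when items can be discarded [3].

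The closest work is by Bu and Tao [10]. For additive utilities, they give randomized strategy-proof mechanisms that are EF1 for two agents. For $n$ agents, their mechanisms are envy-free after adding and removing a number of items that depends only on $n$. Later work gives upper and lower bounds for maximin shares in the same additive model [4, 5, 16]. By comparison, we show that no envy bound independent of $m$ extends to submodular utilities. The classical characterizations of randomized mechanisms [12, 14] do not apply here. They concern unrestricted preferences over public outcomes and assume ordinal reports or unanimity.

For online problems with additive utilities, random assignment is nearly optimal against an adaptive adversary [7], but far from optimal when the instance is fixed in advance [13]. Our instances are fixed and fully reported, and the obstacle comes from incentives alone.

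We use three standard tools. Concentration of measure [8] gives the upper bounds. Weak monotonicity is a common route to lower bounds for randomized mechanisms [20]. Lemma 1 is the usual random-set argument from discrepancy theory, a subject that has also given lower bounds on fairness for groups [17]. Our contribution is the link between incentives and discrepancy in Lemmas 2 and 3: a fair strategy-proof mechanism must split evenly even those sets of items that no report singles out.

## 3 Monotone Fair Division

There are $n\ge2$ agents, indexed by $[n]$, and a set $O$ of $m$ items. A *utility* is a function $u:2^O\to\mathbb R$ with $u(\emptyset)=0$ that is *monotone*: all *marginals* $u(B\cup\{o\})-u(B)$, for $o\notin B$, are non-negative. It is *submodular* if marginals do not increase as $B$ grows, and *subadditive* if $u(A\cup B)\le u(A)+u(B)$ for all $A,B$. Adding a constant changes neither incentives nor envy, so in proofs we often specify a utility up to a constant.

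An *allocation* $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $O$. Only in Section 6 do we allow items to be discarded. A *mechanism* maps each profile of reported utilities to a distribution over allocations. Every online mechanism in the sense of [1] induces such a map, since a reported utility determines all marginal bids. Our lower bounds therefore apply online as well. Asymptotic notation treats $n$ as a constant.

We write $x^+=\max\{x,0\}$. For $S\subseteq O$, the *excess* of a bundle $B$ is
$$\ell_S(B)=|B\cap S|-|S|/n .$$
The excesses in an allocation sum to zero. Hence, if one bundle has excess $x\neq0$, another has an excess of the opposite sign and of absolute value at least $|x|/n$.

## 4 Axiomatic Properties

We consider one property for incentives and one for fairness.

**Definition 1** (*Strategy-proofness, SP*). A mechanism is SP if, whatever the others report, every agent maximizes her expected utility by reporting sincerely.

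**Definition 2** (*Envy-freeness up to $k$ items, EF$k$*). An allocation is EF$k$ if, for all agents $i,j$, some $X\subseteq\pi_j$ with $|X|\le k$ satisfies $u_i(\pi_i)\ge u_i(\pi_j\setminus X)$. The *envy* of an allocation is $\max_{i,j}(u_i(\pi_j)-u_i(\pi_i))\ge0$.

If marginals are at most 1, an EF$k$ allocation has envy at most $k$.

Suppose that agent $j$ changes her report from $u_j$ to $u_j+d$ while the other reports stay fixed. Let $\mathbb E$ and $\mathbb E'$ denote expectations before and after the change. Adding the two SP constraints gives *weak monotonicity*:
$$\mathbb E'[d(\pi_j)]\ \ge\ \mathbb E[d(\pi_j)].\tag{1}$$

## 5 General Monotone Utilities

We first record what the uniform mechanism achieves. We then prove that no SP mechanism does better.

### 5.1 The Uniform Mechanism

The uniform mechanism gives each item independently to a uniformly random agent. It is online and SP.

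**Theorem 1.** *With monotone utilities, the uniform mechanism fails to be EF$k$ with probability at most $2n^2e^{-k^2/(2m)}$. If marginals are at most 1, its expected envy is at most $2\sqrt{nm}$.*

*Proof.* Every bundle is distributed as the set $A$ that contains each item independently with probability $1/n$. Fix an agent $i$ and let $\gamma=e^{-k^2/(2m)}$. Let $\lambda$ be the least number with $\Pr[u_i(A)\le\lambda]\ge\gamma$. Then $\Pr[u_i(A)<\lambda]<\gamma$.

Let $D(A)$ be the least number of items whose removal brings the utility of $A$ to at most $\lambda$. One item changes $D$ by at most 1. By McDiarmid's inequality [8], $D$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/m}$. As $\Pr[D=0]\ge\gamma$, we have $\mathbb ED\le k/2$, and so $\Pr[D>k]\le\gamma$. The EF$k$ condition for $i,j$ holds whenever $u_i(\pi_i)\ge\lambda$ and $D(\pi_j)\le k$. A union bound gives the first claim.

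If marginals are at most 1, the Efron–Stein inequality [8] gives $\operatorname{Var}u_i(A)\le m/n$. The expected envy is then at most $2\,\mathbb E\max_{i,j}|u_i(\pi_j)-\mathbb Eu_i(A)|\le2\sqrt{n^2\cdot m/n}$. ⋄

### 5.2 Splitting Sets Evenly

No distribution over allocations splits every set of items evenly.

**Lemma 1.** *Let $A$ be a random bundle with $\Pr[|A|\ge m/(2n)]\ge1/2$, and let $\tau$ be an integer with $1\le\tau\le m/(64n)$. Then some $S\subseteq O$ satisfies $\Pr[|\ell_S(A)|\ge\tau]\ge\frac1{30}e^{-256n\tau^2/m}$.*

*Proof.* We use the following estimate [18, Proposition 7.3.2]. For even $a$ and integer $t\in[0,a/8]$, a sum of $a$ independent fair bits is at least $a/2+t$ with probability at least $\frac1{15}e^{-16t^2/a}$.

Fix $A$ with $|A|\ge m/(2n)$, and choose $A'\subseteq A$ of even size $a\ge m/(4n)$. Draw $S\subseteq O$ uniformly at random. Then
$$\ell_S(A)=(1-1/n)(|A'\cap S|-a/2)+Z,$$
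where $Z$ depends only on $S\setminus A'$. Condition on $Z$, and apply the estimate with $t=2\tau$ in the direction of the sign of $Z$. This gives $|\ell_S(A)|\ge\tau$ with probability at least $\frac1{15}e^{-256n\tau^2/m}$. Average over $A$ and take the best $S$. ⋄

We next show that a fair SP mechanism would have to split every set evenly. The idea is as follows. If some agent receives too much of $S$, then some agent $j$ receives too little. Let $j$ add to her report a small bonus for having too little and a large bonus for having too much. By (1), she must still collect a bonus. She cannot collect the small one, because she would then envy someone with too much. So she is able to obtain too much of $S$, and we can turn her into an agent who insists on it. After $n$ repetitions everyone insists on it, which is impossible.

Fix an integer $k\ge1$ and an SP mechanism that, on every profile, fails to be EF$k$ with probability at most $\delta$. Let
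$$K=2(4n^2)^n,\qquad R=nKk,\qquad b(B)=\min\Big\{1,\Big(\frac12+\frac{\ell_O(B)}{4R}\Big)^+\Big\}.$$
The utility $b$ depends only on the size of a bundle. We call $u$ *$\theta$-responsive* if its values lie in $[0,1]$ and $u-\theta b$ is monotone.

**Lemma 2.** *Let $0<\theta\le1/(44nK)$ and $S\subseteq O$. Suppose that* (a) *$S=O$ and $\delta<\theta^{3^n}$, or* (b) *$\delta<\theta^{9^n}$. Then, on every profile of $\theta$-responsive utilities,*
$$\Pr\big[\max_i\ell_S(\pi_i)\ge Kk\big]<\theta .$$

*Proof.* We give one argument for both cases. Case (a) is established first and is used in case (b). Write $\ell=\ell_S$, $\tau_t=2k(4n^2)^{n-t}$ and $\theta_t=\theta^{3^t}$. Thus $\tau_0=Kk$, $\tau_n=2k$ and $\delta<\theta_n$.

Call an agent *keen* if she strictly prefers every bundle with $\ell>0$ to every bundle with $\ell\le0$. In an EF$k$ allocation in which some excess is at least $2k$, every keen agent has positive excess.

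Suppose that the lemma fails. For $t=0,\dots,n$, we construct a $\theta_t$-responsive profile with at least $t$ keen agents on which
$$\Pr\big[\max_i\ell(\pi_i)\ge\tau_t\big]\ge\theta_t.\tag{2}$$
For $t=n$, this yields an EF$k$ allocation in which all excesses are positive, a contradiction. For $t=0$, we take the counterexample. Suppose that we have the profile $u$ for some $t<n$, and let $\sigma=\tau_t/(2n)=2n\tau_{t+1}$.

*Step 1: a bonus for having too little.* Define
$$G(B)=\begin{cases}\min\{\sigma,\ (-\ell(B)-\sigma)^+\}&\text{in case (a)},\\ \min\{\sigma,\ (-\ell(B)-\sigma)^+,\ (2R-|\ell_O(B)|)^+\}&\text{in case (b)}.\end{cases}$$
We claim that $4Rb+G$ is monotone. In case (a), $G$ is a function of $\ell_O$ that decreases only on $[-2\sigma,-\sigma]$. There it has slope $-1$, and $4Rb$ has slope 1. In case (b), adding an item to $B$ lowers $G$ by at most $\min\{1,(2R-|\ell_O(B)|)^+\}$, and raises $4Rb$ by at least this amount.

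Let $g=\theta_tG/(4R)$. Its values lie in $[0,1]$. By the claim and responsiveness, $u_j+g$ is monotone for every $j$.

*Step 2: an agent who collects it.* Consider the event that the allocation is EF$k$, some excess is at least $\tau_t$ and, in case (b), $|\ell_O(\pi_i)|\le R$ for all $i$. To control the last condition in case (b), apply case (a) with parameter $\theta_t^2$. This is allowed because $\delta<\theta^{9^n}\le(\theta_t^2)^{3^n}$. It shows that the condition fails with probability less than $\theta_t^2$. In both cases, the event therefore has probability at least $\theta_t-\delta-\theta_t^2\ge\theta_t/2$.

On this event, some agent has excess at most $-2\sigma$. She is not keen, and her bundle has $G=\sigma$. Hence some fixed agent $j$ who is not keen has $\Pr[G(\pi_j)=\sigma]\ge\theta_t/(2n)$. As $\sigma\ge4nk$, we obtain
$$\mathbb E[g(\pi_j)]\ge\frac{\theta_t^2\,\sigma}{8nR}\ge\frac{\theta_t^2}{2nK}\ge22\,\theta_{t+1}.$$

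*Step 3: she can obtain too much.* Let $H$ be the indicator of $\ell\ge\tau_{t+1}$. Let $j$ report the monotone utility $u_j+g+3H$, and write $\mathbb E'$ for the resulting expectation.

If $g(\pi_j)>0$, then $\ell(\pi_j)<-\sigma$ and she values her bundle at 2 or less. Some other bundle has excess at least $\sigma/n\ge\tau_{t+1}+k$. She values it at 3 or more after any $k$ items are removed, so the allocation is not EF$k$. It follows that $\mathbb E'[g(\pi_j)]\le\delta<\theta_{t+1}$. By (1) with $d=g+3H$, we get $\mathbb E'[H(\pi_j)]\ge7\theta_{t+1}$.

*Step 4: she becomes keen.* Now give $j$ the utility
$$f=\tfrac12H+\theta_{t+1}\big(2\cdot\mathbf 1[\ell>0]+b\big).$$
It is $\theta_{t+1}$-responsive and makes her keen. Write $\mathbb E''$ for the resulting expectation. She could make the report in Step 3, so SP gives
$$\tfrac12\mathbb E''[H(\pi_j)]+3\theta_{t+1}\ge\mathbb E''[f(\pi_j)]\ge\mathbb E'[f(\pi_j)]\ge\tfrac72\theta_{t+1}.$$
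Thus $\mathbb E''[H(\pi_j)]\ge\theta_{t+1}$, which proves (2) for $t+1$. ⋄

### 5.3 The Optimal Guarantee

Together, the two lemmas show that the Gaussian tail in Theorem 1 cannot be avoided. Let $C=256\cdot9^nn^3K^2$, which depends only on $n$.

**Theorem 2.** *Let $k$ be an integer with $1\le k\le m/C$. Every SP mechanism for monotone utilities that allocates all items has a profile on which it fails to be EF$k$ with probability at least*
$$\exp\big(-C(1+k^2/m)\big).$$

*Proof.* Otherwise, we may take $\delta=\exp(-C(1+k^2/m))$ in Lemma 2. Let
$$\theta=\frac{1}{44nK}\,e^{-256nR^2/m}.$$
Then $\delta<\theta^{9^n}$. Let all agents report $b$, which is $\theta$-responsive. Since $R\le m/(64n)$, Lemma 1 applies to a largest bundle $A$ with $\tau=R$. It gives a set $S$ such that $|\ell_S(A)|\ge R$ with probability at least $\theta$. In that event, some excess is at least $R/n=Kk$. This contradicts Lemma 2(b). ⋄

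**Corollary 1.** *Fix $n\ge2$ and let $0\le\delta\le e^{-2C}$. Consider SP mechanisms for monotone utilities that allocate all items. The least $k\ge 1$ for which one of them is EF$k$ with probability at least $1-\delta$ on every profile is*
$$\Theta\big(\min\{m,\sqrt{m\ln(1/\delta)}\}\big).$$
*The uniform mechanism attains this bound. For $\delta=0$, the bound is $\Theta(m)$.*

*Proof.* The upper bound follows from Theorem 1, as every allocation is EF$m$. By Theorem 2, either $k>m/C$ or $\ln(1/\delta)\le C(1+k^2/m)$. The latter implies $k^2\ge m\ln(1/\delta)/(2C)$. ⋄

## 6 Submodular Utilities with Non-zero Marginals

The utilities in the previous section have strong complementarities. We might hope to escape by assuming diminishing returns, by discarding a few items, or by tolerating small gains from lying. We show that expected envy of order $\sqrt m$ remains even if we do all three.

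**Definition 3** (*Loss*). The *loss* of a mechanism on a domain of utilities is the sum of three suprema over that domain: the expected envy, the expected number of discarded items, and the expected gain of an agent from a misreport.

The proof has three parts. We prove an exact impossibility in a limit model, approximate its utilities by submodular ones, and pass to the limit.

### 6.1 A Limit Model

Here a bundle is a pair $z=(p,y)\in\mathbb R\times[-1,1]$. We will use $p$ for its rescaled size and $y$ for its rescaled and truncated excess. An *outcome* is a tuple $(z_1,\dots,z_n)$ such that
$$\sum_ip_i=0,\qquad \max_iy_i\ge\frac{|y_j|}{n-1},\qquad\min_iy_i\le-\frac{|y_j|}{n-1}\qquad\text{for all }j.\tag{3}$$
The conditions on $y$ hold whenever $n$ reals that sum to zero are truncated to $[-1,1]$.

A *type* is a function $\Phi(p,y)=\omega(y)p+h(y)$, where $\omega$ and $h$ are continuous and $\omega>0$. Let $\Phi_0(p,y)=p$. A *limit mechanism* maps each profile of types to a compactly supported distribution over outcomes.

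**Lemma 3.** *Suppose that a limit mechanism is SP and almost surely envy-free. If all agents report $\Phi_0$, then $y_1=\dots=y_n=0$ almost surely.*

*Proof.* Call a type *plain* if $h=0$. The *special* type is $\Phi^*=p+h^*(y)$, where $h^*(y)=\max\{y,-y/n^2\}\in[0,1]$. Write $p_{\max}=\max_lp_l\ge0$. Envy-freeness has the following consequences.

- **(A)** A plain agent $i$ with weight $\omega$ has $p_i\ge\frac{\min\omega}{\max\omega}\,p_{\max}$.
- **(B)** A special agent $i$ has $p_i+h^*(y_i)\ge p_{\max}$.
- **(C)** A special agent $i$ with $y_i\le0$ has $p_i\ge h^*(y_i)/(n-1)$ and $p_i\ge p_{\max}/n$.

Facts (A) and (B) follow by comparison with a bundle of size $p_{\max}$. For (C), we average her comparisons with all bundles and use (3):
$$p_i+h^*(y_i)\ge\frac1n\sum_lh^*(y_l)\ge\frac{|y_i|}{n(n-1)}=\frac n{n-1}h^*(y_i).$$
This is the first inequality in (C). Together with (B), it implies the second.

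*Step 1: on every profile of plain and special types, each plain agent has $p_i=0$ almost surely.* We use induction on the number of special agents. By (A) and (3), it suffices to show that $\mathbb E[p_j]\ge0$ for each special agent $j$. If there is none, we are done.

By induction, $j$ would obtain utility 0 if she had any plain type. By SP, whatever she reports,
$$\mathbb E[\omega(y_j)p_j]\le0\tag{4}$$
for every continuous $\omega>0$. By taking limits, (4) also holds for $\omega\ge0$.

Let $M>1$. Choose a continuous $\chi:[-1,1]\to[0,1]$ that equals 1 for $y\le0$ and 0 for $y\ge M^{-2}$. Let $j$ report
$$\Phi'=\big(\tfrac12+M\chi(y)\big)p+h^*(y).$$
By (A) and (C), there is $\rho\in(0,1]$, independent of $M$, such that every other agent $i$ with $y_i\le0$ has $p_i\ge\rho\,p_{\max}$.

We claim that now $p_j\ge-n/(\rho M)$ almost surely. Suppose that $p_j<0$. If $y_j\le0$, envy-freeness gives $0\le\Phi'(z_j)\le1-M|p_j|$. If $y_j>0$, some $i\ne j$ has $y_i\le0$, and envy-freeness gives
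$$1\ge\Phi'(z_j)\ge\Phi'(z_i)\ge M\rho\,p_{\max}\ge M\rho\,|p_j|/n.$$
The claim follows in both cases.

Let $\mathbb E$ and $\mathbb E'$ refer to the reports $\Phi^*$ and $\Phi'$. By (1), (4) and the claim,
$$\mathbb E\big[(M\chi(y_j)-\tfrac12)p_j\big]\le\mathbb E'\big[(M\chi(y_j)-\tfrac12)p_j\big]\le\frac n{2\rho M}.$$
Under $\Phi^*$, facts (B) and (C) give $\chi(y_j)p_j\ge-M^{-2}$. Therefore $\mathbb E[p_j]\ge-(2+n/\rho)/M$. Letting $M\to\infty$ completes Step 1. In particular, (4) holds for every special agent on every profile of plain and special types.

*Step 2: if the agents in $T\subseteq[n]$ report $\Phi^*$ and the others report $\Phi_0$, then all $y_i$ vanish almost surely.* We use downward induction on $|T|$.

For $j\in T$, fact (C) gives $p_j>0$ whenever $y_j<0$. By (4) with $\omega(y)=(-y)^+$, we have $y_j\ge0$ almost surely.

Next, let $j\notin T$. If her type were $\Phi^*$, her expected utility would be at most 0, by the induction hypothesis and (4) with $\omega=1$. By reporting $\Phi_0$, she would obtain $\mathbb E[h^*(y_j)]$, since then $p_j=0$ by Step 1. By SP, $y_j=0$ almost surely.

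Thus all $y_i$ are non-negative, and (3) forces them to vanish. The lemma is the case $T=\emptyset$. ⋄

### 6.2 Submodular Approximations

Types need not have diminishing returns. However, if an item moves $y$ much less than it moves $p$, a small concave term in $p$ restores this property. For a positive integer $r$, let $e_0=(1,0)$ and $e_1=(1,1/r)$. Let $D_a$ denote the right derivative in direction $e_a$. We write $\bar Y$ for the truncation of $Y\in\mathbb R$ to $[-1,1]$.

**Lemma 4.** *Let $\Phi=\omega(y)p+h(y)$ be a type, with $\alpha=\min\omega$ and $\beta=\max\omega$. For all large $r$, there is a continuous, piecewise smooth $F^\Phi_r:\mathbb R^2\to\mathbb R$ such that:*

1. *$F_r^\Phi(p,Y)\to\Phi(p,\bar Y)$ as $r\to\infty$, uniformly on every strip $|p|\le L$.*
2. *For $a,a'\in\{0,1\}$, the derivative $D_aF_r^\Phi$ lies in $[\alpha/2,2\beta]$ and is non-increasing in direction $e_{a'}$.*
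3. *If $\Phi=\Phi_0$, then $F_r^\Phi$ does not depend on $Y$.*

*Proof.* Convolve $\omega(\bar Y)$ and $h(\bar Y)$ with a smooth probability kernel of width $r^{-1/4}$. The resulting functions $\omega_r$ and $h_r$ converge uniformly, and $\alpha\le\omega_r\le\beta$. Their first derivatives are $O(r^{1/4})$ and their second derivatives are $O(r^{1/2})$. Let
$$Q(p,Y)=\omega_r(Y)p+h_r(Y)-r^{-1/2}p^2,\qquad\Lambda(p)=r^{1/8}+\min\{2\beta p,\ \alpha p/2\}.$$
On the strip $|p|\le r^{1/4}$, we have
$$D_aQ=\omega_r-2r^{-1/2}p+\tfrac ar(\omega_r'p+h_r')=\omega_r+O(r^{-1/4}),$$
$$D_{a'}D_aQ=-2r^{-1/2}+\tfrac{a+a'}r\omega_r'+\tfrac{aa'}{r^2}(\omega_r''p+h_r'')=-2r^{-1/2}+O(r^{-3/4}).$$
For large $r$, therefore, $\alpha/2<D_aQ<2\beta$ and $D_{a'}D_aQ<0$ on this strip. Moreover, $Q>\Lambda$ on its boundary and $Q<\Lambda$ at $p=0$.

Let $F_r^\Phi=\min\{Q,\Lambda\}$ on the strip and $F_r^\Phi=\Lambda$ outside it. This function is continuous. On any fixed strip it eventually equals $Q$, which gives property 1. Property 3 is immediate.

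For property 2, follow a line in direction $e_{a'}$. Within the strip, $Q-\Lambda$ strictly decreases while $p<0$ and strictly increases while $p>0$. So $F_r^\Phi$ first equals the steep part of $\Lambda$, then $Q$, and then the shallow part of $\Lambda$. Accordingly, $D_aF_r^\Phi$ equals $2\beta$, then the decreasing function $D_aQ$, and then $\alpha/2$. At each switch it takes the smaller of the two values. ⋄

### 6.3 The Optimal Expected Envy

Let $\mathcal D_c$ be the set of submodular utilities whose marginals all lie in $[c,1]$.

**Theorem 3.** *For every $n\ge2$, there is $c\in(0,1)$ such that, for all $m\ge1/c$, every mechanism has loss at least $c\sqrt m$ on $\mathcal D_c$.*

*Proof.* Suppose not. Then, for each integer $r\ge2$, there are $m\ge r^2$ and a mechanism $\mathcal M_r$ on $\mathcal D_{1/r^2}$ whose loss is less than $s/r$, where $s=\sqrt m/r$.

*Step 1: the utilities.* For a set $S$ chosen below, let $p(B)=\ell_O(B)/s$ and $Y(B)=\ell_S(B)/\sqrt m$. For a type $\Phi$, with $\alpha,\beta$ as in Lemma 4, let
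$$u_r^\Phi(B)=\frac s{2\beta}F_r^\Phi\big(p(B),Y(B)\big).$$
Adding an item moves $(p,Y)$ by $e_a/s$, where $a=1$ if the item is in $S$ and $a=0$ otherwise. Its marginal is the average of $D_aF_r^\Phi/(2\beta)$ over this segment. Adding another item first translates the segment by some $e_{a'}/s$. By property 2, $u_r^\Phi$ is thus submodular with marginals in $[\alpha/(4\beta),1]$. It belongs to $\mathcal D_{1/r^2}$ for all large $r$.

*Step 2: the set $S$.* Let all agents report $u_r^{\Phi_0}$, which does not depend on $S$. By Markov's inequality, $\mathcal M_r$ discards at most half of the items with probability at least $1/2$. For large $r$, apply Lemma 1 to a largest bundle with $\tau=\lceil\sqrt m\rceil$. It gives a set $S$ such that, on this profile,
$$\Pr\big[\max_i|Y(\pi_i)|\ge1\big]\ge\tfrac1{30}e^{-1024n}.\tag{5}$$

*Step 3: sizes stay bounded.* Fix any profile $(\Phi_1,\dots,\Phi_n)$ of types, and run $\mathcal M_r$ on the corresponding utilities. Write $p_i=p(\pi_i)$ and $Y_i=Y(\pi_i)$. Let $V$ be the envy and $W$ the number of discarded items, both divided by $s$. Then
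$$\mathbb E[V+W]<1/r,\qquad\sum_ip_i=-W,\qquad\Big|\sum_iY_i\Big|\le W.\tag{6}$$
Let $j$ have a smallest bundle and $i$ a largest one, so that $p_j\le0$ and $p_i\ge-W$. Let $\alpha,\beta$ belong to $\Phi_j$. By Lemma 4, $F_r^{\Phi_j}(0,Y)$ is bounded uniformly in $r$ and $Y$, and its slope in $p$ lies in $[\alpha/2,2\beta]$. The envy of $j$ towards $i$ therefore gives
$$2\beta V\ge\tfrac\alpha2|p_j|-2\beta W-O(1).$$
Since $p_i\le n|p_j|$, we obtain $\max_l|p_l|\le L(1+V+W)$, where $L$ depends on the profile of types but not on $r$. Truncating each $p_l$ to $[-L,L]$ thus changes it by $o(1)$ in expectation.

*Step 4: the limit.* After this truncation, the laws of $(p_l,\bar Y_l)_{l\in[n]}$ are probability measures on a fixed compact cube, so they lie in a weakly compact set. Take their limit $\mu$ along a free ultrafilter on the integers $r$. We use the same ultrafilter for every profile of types.

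By (6), $\mu$ is supported on outcomes, so we have defined a limit mechanism. By property 1, the bounded slopes and Step 3, replacing $F_r^\Psi(p_l,Y_l)$ by the value of a type $\Psi$ at the truncated bundle makes an error of $o(1)$ in expected absolute value. Two consequences follow. First, $\mu$ is almost surely envy-free, because $\mathbb EV\to0$. Second, along the ultrafilter,
$$\mathbb E\big[F_r^\Psi(p_l,Y_l)\big]\to\int\Psi(z_l)\,d\mu .$$
Measured by $F_r^\Psi$, the gain of an agent of type $\Psi$ from any misreport is $O(1/r)$. The limit mechanism is therefore SP. But (5) shows that $\int\max_i|y_i|\,d\mu>0$ when all agents report $\Phi_0$. This contradicts Lemma 3. ⋄

By Theorem 1, the uniform mechanism has loss at most $2\sqrt{nm}$, so the order of this bound is tight. Also, for $m\ge1/c$ and $k<c\sqrt m$, no SP mechanism for submodular utilities allocates all items and is always EF$k$. This contrasts with additive utilities, for which EF1 is achievable with two agents [10].

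## 7 Extensions

We consider two further settings in which our argument applies.

### 7.1 Subadditive Utilities

The linear bound for guarantees that always hold does not need superadditive values.

**Theorem 4.** *For $1\le k\le m/C$, no SP mechanism for monotone subadditive utilities allocates all items and is always EF$k$.*

*Proof.* Suppose that one does. For a monotone $u$ with $u(\emptyset)=0$, let $\hat u(\emptyset)=0$ and $\hat u(B)=u(B)+u(O)+1$ for $B\ne\emptyset$. This utility is subadditive. Run the mechanism on the transformed reports. Some bundle has at least $m/n>k$ items, so EF$k$ forces all bundles to be non-empty. The added constants therefore do not affect incentives, and the allocation is also EF$k$ for the original reports. This contradicts Theorem 2. ⋄

### 7.2 Divisible Resources

Let the resource be $[0,1]$. A *fractional bundle* is a measurable function $x:[0,1]\to[0,1]$, identified up to null sets. An allocation satisfies $\sum_ix_i=1$. In *cake cutting*, bundles take only the values 0 and 1. In both models, utilities are monotone, vanish at $x=0$ and are Lipschitz in the $L^1$ distance. Mechanisms return Borel distributions over allocations. A utility *increases at rate $\alpha$* if $u(x)-\alpha\int x$ is monotone.

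With additive utilities, randomization makes SP and envy-free cake cutting possible [11, 19], although it is impossible deterministically [9]. This escape is closed with monotone utilities.

**Theorem 5.** *With fractional bundles, suppose that a mechanism is SP and almost surely envy-free. On every profile whose utilities increase at a positive rate, it returns $x_1=\dots=x_n=1/n$ almost surely. In cake cutting, no mechanism is SP and almost surely envy-free.*

*Proof.* Let $u_1,\dots,u_n$ increase at rate $\alpha>0$. Fix an interval $S$, and let $\ell(x)=\int_S(x-1/n)$ and $\ell^-=(-\ell)^+$. Let the agents in $T\subseteq[n]$ report $\ell^+$ and each other agent $j$ report $u_j$. We show by downward induction on $|T|$ that $\ell(x_i)=0$ almost surely for all $i$. These numbers sum to zero, so it suffices to show that none is negative.

For agents in $T$, this follows from envy-freeness. Let $j\notin T$. By induction, she would obtain utility 0 if her utility were $\ell^+$. By SP, $\ell^+(x_j)=0$ almost surely whatever she reports.

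Let her report the monotone utility $u_j+\alpha\ell^-+M\ell^+$, where $M>0$. She values her own bundle at $u_j(1)+\alpha$ or less, and some bundle at $M\ell^-(x_j)/n$ or more. Hence $\ell^-(x_j)\le n(u_j(1)+\alpha)/M$. By (1), the same bound holds for $\mathbb E[\ell^-(x_j)]$ under the report $u_j$. Letting $M\to\infty$ completes the induction.

Take $T=\emptyset$ and let $S$ range over the intervals with rational endpoints. It follows that, almost surely, each $x_i$ equals $1/n$ almost everywhere. The same proof applies in cake cutting, where this conclusion is impossible. ⋄

## 8 Conclusions

We determined the order of the envy that strategy-proofness forces on any fixed number of agents with monotone utilities. Since the uniform mechanism attains it, reading the reports and knowing future items improve the worst-case guarantee by at most a constant factor. Table 1 summarizes the results.

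**Table 1.** Best guarantees of SP mechanisms that allocate everything, for fixed $n\ge2$. Key: T – theorem, C – corollary, † – items may be added as well as removed.

| guarantee | additive | submodular | monotone |
|---|---|---|---|
| least $k$, always EF$k$ | $O(1)$† [10] | $\Omega(\sqrt m)$ [T3] | $\Theta(m)$, even if subadditive [T2, T4] |
| least $k$, EF$k$ with probability $1-\delta$, for $\delta\le e^{-2C}$ | $O(1)$† [10] | open | $\Theta(\min\{m,\sqrt{m\ln(1/\delta)}\})$ [C1] |
| expected envy, marginals at most 1 | $O(1)$ [10] | $\Theta(\sqrt m)$ [T1, T3] | $\Theta(\sqrt m)$ [T1, T3] |
| envy-free cake cutting ex post | possible [11, 19] | not studied here | impossible [T5] |

Two questions remain. First, our bounds are not tight in $n$. The constant in Theorem 2 is $n^{O(n)}$, and the one in Theorem 3 comes from compactness. Better mechanisms may exist when the number of agents grows with $m$. Second, with submodular utilities, the best EF$k$ guarantee that always holds lies between order $\sqrt m$ and order $m$, and we do not know where.
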